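\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ii}{\mathrm{i}}

\title{Minimax rates of plug-in classification for time-homogeneous SDE paths,
jointly in the sample size, the time horizon and the class separation}
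\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for the classification of SDE paths have been obtained for a fixed time horizon and up to logarithmic factors. We consider two classes of paths of $dX_t=b_Y(X_t)dt+dW_t$ on $[0,T]$, with compactly supported $\beta$-H\"older drifts. For this model Ella-Mintsa gave the bound $\log^4(N)N^{-2\beta/(2\beta+1)}$ under a low-noise condition. We determine the minimax excess risk up to constant factors, jointly in the sample size $N$, the horizon $T$ and the separation of the drifts, for every $\beta>0$ and $C\log N\le T\le e^{cN}$. No low-noise condition is assumed. For a fixed separation the rate is $T^{-1/2}\{(N\sqrt T)^{-2\beta/(2\beta+1)}+N^{-1}\}$. Without separation it is $\min\{1,(T/N^{4\beta})^{1/(8\beta+4)}\}$. For shorter horizons, the upper and the lower bound both contain a further term of the form $e^{-\mathrm{const}\cdot T}N^{-\beta/(2\beta+1)}$.
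\end{abstract}

\section{Introduction}

This paper is about learning the label $Y\in\{0,1\}$ of a diffusion path $X=(X_t)_{t\in[0,T]}$ from $N$ independent labelled paths. The label acts through an unknown drift $b_Y$, the diffusion coefficient equals one, and the law of $Y$ is unknown. A classifier is judged by its excess risk, the amount by which its probability of error exceeds that of the Bayes rule. This risk depends on the number of paths, on their length and on the distance between the two drifts. The role of the length is not obvious. Longer paths improve the estimation of the drifts and separate the classes better, but they also let estimation errors accumulate in the likelihood ratio. We find the order of the minimax excess risk as a function of all three quantities.

\subsection{Generality and related works}

The classification of diffusion paths was initiated in \cite{cadre}. Plug-in rules were analysed in \cite{ddm,ddet,ella-a} and, in several dimensions, in \cite{zfl}. For scalar $\beta$-H\"older drifts the standard rate is $N^{-\beta/(2\beta+1)}$, up to subpolynomial factors. Faster rates are possible when the regression function is seldom close to $1/2$ \cite{mt,at}. They were proved in \cite{ggm} for the Gaussian white noise model with separated classes. For space-dependent drifts, \cite{de} reached $N^{-4\beta/(3(2\beta+1))}$ up to logarithms.

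Our starting point is \cite{ella-b}, which treats compactly supported drifts with $\beta\ge1$ and $b_0(x_0)\neq b_1(x_0)$, where $x_0$ is the initial state. Its main theorem (Theorem 3.5) bounds the excess risk by $C\log^4(N)N^{-2\beta/(2\beta+1)}$ by means of a low-noise inequality, and its Theorem 3.6 states a lower bound $cN^{-2\beta/(2\beta+1)}$. The horizon is fixed, and the dependence of the constants on $T$ and on the separation is not determined. More recently, Meng and Rei\ss\ \cite{mr} obtained $\log^3(N)N^{-2\beta/(2\beta+1)}$, divided by the separation, for Ornstein--Uhlenbeck paths with time-dependent coefficients. Their horizon is also fixed. They note that their margin constant grows super-exponentially in $T$, as an artefact of the bound (Remark 3.4 there).

A diffusion with compactly supported drift is null recurrent, and it spends a time of order $\sqrt T$ in the support. Inference on the drift from one long path of such a process is studied in \cite{dh,ll}. We know of no earlier minimax result on the classification of such paths with a growing horizon.

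\subsection{Main contributions}

We keep the model of \cite{ella-b} and allow any $\beta>0$. The two drifts are required to differ by at least $\delta\ge0$ somewhere on each side of $x_0$, which holds in particular if $|b_1(x_0)-b_0(x_0)|\ge\delta$. Put
\begin{equation}\label{eq:s-eta}
s=T^{1/4}\delta^{1+1/(2\beta)},\qquad
\eta=T^{1/4}(N\sqrt T)^{-\beta/(2\beta+1)},\qquad
\eta_*=\min(\eta,1+s),
\end{equation}
\begin{equation}\label{eq:psi}
\psi=\psi(N,T,\delta)=\frac{\eta_*^2}{(s+\eta_*)(1+s)^3}+\frac1{N(1+s)^2}.
\end{equation}
Here $s$ measures the signal in one path, and $\eta$ the estimation error accumulated along one path.

\begin{enumerate}
\item We prove a low-noise inequality with explicit dependence on $T$ and $\delta$ (Proposition~\ref{prop:margin}). The underlying density bound is stable under exponential changes of measure. As a result, the excess risk of a plug-in rule is bounded by the \emph{squared} $L^2$ error of its drifts, with no logarithmic loss, up to a remainder that is exponentially small in $T$ (Theorem~\ref{thm:comparison}).

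\item For $1\le T\le e^{c_0N}$ and $0\le\delta\le\delta_0$, the minimax excess risk $\cE(N,T,\delta)$ satisfies
\[
c\left(\psi+e^{-CT}N^{-\beta/(2\beta+1)}\right)\le\cE(N,T,\delta)\le C\left(\psi+e^{-cT}N^{-\beta/(2\beta+1)}\right),
\]
with constants independent of $N$, $T$ and $\delta$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Hence $\psi$ is the exact rate as soon as $T\ge C\log N$. The same holds for high-frequency discrete observations.

\item For a fixed horizon, and under the low-noise inequality used in \cite{ella-b}, our plug-in rule satisfies the bound of that paper with $\log^{3/2}(N)$ in place of $\log^4(N)$.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:setting} describes the model, the plug-in rules and the low-noise estimates. The main results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:conclusion} and proved in Section~\ref{sec:proofs}. The appendix proves the results of Section~\ref{sec:setting}.

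\section{Statistical setting}\label{sec:setting}

Let $T\ge1$. The label $Y$ equals $i\in\{0,1\}$ with probability $p_i$ and is independent of a Brownian motion $W$. The feature solves
\begin{equation}\label{eq:model}
dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,T],\qquad X_0=x_0 .
\end{equation}
The unknown parameter is $\ff=(b_0,b_1,\theta)$, where $\theta=\log(p_1/p_0)$. With $\Phi(X)=\P(Y=1\mid X)$, the Bayes rule is $g^*=\one_{\Phi\ge1/2}$. The excess risk of a classifier $g$ is
\[
\cL_\ff(g)=\P(g(X)\ne Y)-\P(g^*(X)\ne Y)=\E\big[|2\Phi(X)-1|\one_{g(X)\ne g^*(X)}\big].
\]

\subsection{Notations and definitions}

The learning sample consists of $N$ independent copies $(X^j,Y_j)$ of $(X,Y)$. Paths are observed continuously, except in Theorem~\ref{thm:upper}(iii). We fix $\beta,R,\Theta>0$ and an interval $I=[A,B]$ with $A<x_0<B$.
\begin{itemize}
\item Positive constants $c,C$ may change from line to line. Unless stated otherwise, all constants depend only on $(\beta,R,\Theta,I,x_0)$. We write $u\asymp v$ if $cv\le u\le Cv$.
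\item $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the norms of $L^2(\R)$, $L^1(\R)$ and $L^\infty(\R)$.
\item $\mathcal B_I$ is the set of bounded Borel functions vanishing outside $I$.
\item For $b\in\mathcal B_I$, $\P_b$ is the law on $\mathcal C([0,\infty))$ of the diffusion with drift $b$ and unit diffusion coefficient, started at $x_0$. For $b=0$ it is denoted by $\cW$. The law of the feature is $\P_X=p_0\P_{b_0}+p_1\P_{b_1}$.
\item $\gamma=b_1-b_0$, $\bar b=(b_0+b_1)/2$, $\kappa=T^{-1/2}$, $N_T=N\sqrt T$ and $\rho=\delta^{1+1/(2\beta)}$. Thus $s=\rho/\sqrt\kappa$.
\end{itemize}

\subsection{Assumptions}

Let $\ell$ be the largest integer strictly below $\beta$. Let $\Sigma$ be the set of $b\in\mathcal C^\ell(\R)$ that vanish outside $I$ and satisfy $|b^{(\ell)}(x)-b^{(\ell)}(y)|\le R|x-y|^{\beta-\ell}$ for all $x,y$. These functions are uniformly bounded and uniformly $(\beta\wedge1)$-H\"older.

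\begin{assumption}\label{ass:reg}
$b_0,b_1\in\Sigma$ and $|\theta|\le\Theta$.
\end{assumption}

\begin{assumption}\label{ass:sep}
$\sup_{x\le x_0}|\gamma(x)|\ge\delta$ and $\sup_{x\ge x_0}|\gamma(x)|\ge\delta$.
\end{assumption}

Both assumptions are in force throughout. The second is void for $\delta=0$. We write $\mathbf F(\delta)$ for the set of parameters satisfying them, and
\[
\cE(N,T,\delta)=\inf_{\w g}\ \sup_{\ff\in\mathbf F(\delta)}\E\,\cL_\ff(\w g),
\]
where $\w g$ ranges over all classifiers built from the learning sample, possibly randomized. Since $\delta\le C$, we have
\begin{equation}\label{eq:elementary}
(1+s)^2\le C\sqrt T,\qquad \psi\ge c/N_T,\qquad \eta^2=N_T^{1/(2\beta+1)}/N\ge1/N .
\end{equation}
The next two lemmas explain why $\rho$ and $N_T$ are the effective separation and sample size.

\begin{lemme}\label{lm:shape}
If $M_0=\sup_{x\ge x_0}|\gamma(x)|>0$, then
\[
|\gamma(x)-\gamma(y)|\le CM_0\big(|x-y|/M_0^{1/\beta}\big)^{\beta\wedge1},\qquad x,y\ge x_0 .
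\]
In particular, $|\gamma|\ge3\delta/4$ on an interval of length $c\delta^{1/\beta}$, and $\|\gamma\|\ge c\rho$.
\end{lemme}

Let $L_T$ be the occupation density of $X$, so that $\int_0^Tf(X_t)dt=\int fL_T$. Put $L^*=\sup_xL_T(x)$.

\begin{lemme}\label{lm:local}
For $b\in\Sigma$, we have $\E_b\exp(c(L^*)^2/T)\le C$ and $\P_b(\inf_IL_T\ge c\sqrt T)\ge c$.
\end{lemme}

\subsection{Classification procedure}

Define
\[
\Lambda_t=\int_0^t\gamma(X_u)\big(dX_u-\bar b(X_u)du\big),\qquad V_t=\int_0^t\gamma^2(X_u)du,\qquad S_t=\theta+\Lambda_t .
\]
By Girsanov's theorem, the densities of $\P_{b_1}$ and $\P_{b_0}$ with respect to $\P_{\bar b}$, on $[0,T]$, are $\exp(\pm\Lambda_T/2-V_T/8)$. Hence $2\Phi-1=\tanh(S_T/2)$, $g^*=\one_{S_T\ge0}$, and
\begin{equation}\label{eq:excess}
\cL_\ff(g)=2\sqrt{p_0p_1}\;\E_{\bar b}\big[e^{-V_T/8}\sinh(|S_T|/2)\one_{g\ne g^*}\big].
\end{equation}
For $\wt\ff=(\wt b_0,\wt b_1,\wt\theta)\in\mathcal B_I^2\times\R$, let $\wt S_t$ be the score $S_t$ computed with $\wt\ff$ in place of $\ff$. The corresponding plug-in rule is $g_{\wt\ff}=\one_{\wt S_T\ge0}$.

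\subsection{Low-noise conditions}

We control the law of $\Lambda_T$ in two stages. First the fixed horizon is replaced by an average over horizons. Then the averaged law is shown to have a bounded density.

Call a process $F=(F_t)$ \emph{$I$-local} if $F_t$ is a fixed nonnegative Borel function of finitely many integrals $\int_0^tf(X_u)dX_u$ and $\int_0^tf(X_u)du$ with $f\in\mathcal B_I$. Let $H$ be the hitting time of $\{A-1,B+1\}$, and set
\[
\cA_b[F_t]=\frac1{2T}\int_0^\infty e^{-t/(2T)}\,\E_b[F_t\one_{H\le t}]\,dt .
\]

\begin{lemme}\label{lm:average}
There is an event $G_T$, determined by $(X_t)_{t\le T}$, such that for all $b\in\Sigma$ and all $I$-local $F$,
\[
\P_b(G_T^c)\le Ce^{-cT}\qquad\text{and}\qquad\E_b[F_T\one_{G_T}]\le C\,\cA_b[F_t].
\]
\end{lemme}

\begin{lemme}\label{lm:density}
For each $K>0$ there are $c_K,C_K>0$ with the following property. Let $b,U_+,U_-\in\mathcal B_I$ with $U_\pm\ge0$. Put $U=U_+-U_-$ and $\lambda=\kappa+\|U_+\|_1$. Suppose that $\|b\|\le K$, $\|U_+\|_1\le K$ and $\|U_-\|_1\le c_K\lambda$. Then, for every Borel function $f\ge0$,
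\[
\cA_b\Big[e^{-\int_0^tU(X_u)du}f(\Lambda_t)\Big]\le C_K\min\Big\{\frac\kappa\lambda\,\sup f,\ \frac\kappa{\rho\sqrt\lambda}\,\|f\|_1\Big\}.
\]
\end{lemme}

Here and below, a bound with $\rho$ or $s$ in the denominator is read as $+\infty$ when $\delta=0$. The drift $b$ in Lemma~\ref{lm:density} need not be smooth, nor related to the pair $(b_0,b_1)$ that defines $\Lambda$. This freedom is what removes the logarithms from the upper bound. The proof uses Kac's resolvent equation \cite{kac} and the classical modulus--phase form of a second order equation. A Sturm--Liouville problem is also used in \cite{mr}, there to estimate the eigenvalues of a Gaussian quadratic form.

\begin{prop}\label{prop:margin}
The Bayes risk is at most $C(1+s)^{-2}$, and for $0<t\le1/4$,
\[
\P_X\big(|\Phi-\tfrac12|\le t\big)\le\frac{Ct}{s(1+s)}+Ce^{-cT}.
\]
\end{prop}

\begin{remark}\label{rem:tanh}
Proposition 2.4 of \cite{ella-b} asserts that, if $b_0(x_0)\ne b_1(x_0)$, then for some $C_0$,
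\begin{equation}\label{eq:LN}
\P_X\big(0<|\Phi-\tfrac12|\le t\big)\le C_0t\qquad\text{for all }t>0 .
\end{equation}
We use \eqref{eq:LN} only in Theorem~\ref{thm:upper}(ii), and only as a hypothesis, because it can fail. Take $x_1\in(x_0,B)$ and a small $a>0$. On an open interval containing $[x_0,x_1]$, let $b_0=0$ and let $b_1(x)=a\tanh(a(x-x_1))$ be the drift of Bene\v s \cite{benes}, which satisfies $b_1'+b_1^2=a^2$. Choose $\theta=\log\cosh(a(x_0-x_1))+a^2T/2$. For paths that stay in the interval, It\^o's formula gives $S_T=\log\cosh(a(X_T-x_1))$. The probability in \eqref{eq:LN} is then at least of order $\sqrt t$ as $t\to0$. Related failures for Ornstein--Uhlenbeck paths are pointed out in \cite{mr}.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Nonparametric estimation of the drift coefficients}

Divide $I$ into $D$ cells of equal length. Let $\mathcal S_D\subset\mathcal B_I$ be the space of functions that are polynomials of degree at most $\ell$ on each cell. We use the least squares contrast of \cite{cgc}:
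\[
\w b_i=\operatorname*{arg\,min}_{f\in\mathcal S_D}\sum_{j:\,Y_j=i}\Big(\int_0^Tf^2(X^j_t)\,dt-2\int_0^Tf(X^j_t)\,dX^j_t\Big),
\]
with $\w b_i=0$ if there is no unique minimizer. Let $\w\theta$ be the empirical log-odds of the labels, projected onto $[-\Theta,\Theta]$.

\begin{theo}\label{thm:estimation}
There is an event $\Omega_0$ with $\P(\Omega_0^c)\le Ce^{-cN}$ such that, for $i\in\{0,1\}$, $D\ge1$ and $x\ge0$,
\begin{align*}
\P\Big(\Omega_0\cap\Big\{\|\w b_i-b_i\|^2>C\Big(D^{-2\beta}+\frac{D+x}{N_T}\Big)\Big\}\Big)&\le e^{-x},\\
\P\Big(\Omega_0\cap\Big\{\|\w b_i-b_i\|_\infty^2>C\Big(D^{-2\beta}+\frac{D(1+x)}{N_T}\Big)\Big\}\Big)&\le De^{-x}.
\end{align*}
\end{theo}

\subsection{Upper bound on the worst excess risk}

The following deterministic inequality applies to any estimator.

\begin{theo}\label{thm:comparison}
There is $c_1>0$ such that the following holds. Let $\ff\in\mathbf F(\delta)$ and $\wt\ff\in\mathcal B_I^2\times\R$, and put
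\[
\varepsilon=\|\wt b_0-b_0\|+\|\wt b_1-b_1\|,\qquad\zeta=\frac{T^{1/4}\varepsilon}{1+s}+|\wt\theta-\theta| .
\]
If $\zeta\le c_1$, then
\[
\cL_\ff(g_{\wt\ff})\le C\min\Big\{\frac\zeta{(1+s)^2},\ \frac{\zeta^2}{s(1+s)}\Big\}+Ce^{-cT}\zeta .
\]
\end{theo}

Our main classifier $\w g$ is the plug-in rule of $(\w b_0,\w b_1,\w\theta)$ with $D=\lceil N_T^{1/(2\beta+1)}\rceil$. It does not depend on $\delta$. In one regime of very long paths we discard the region where the estimated drifts are close. For this, take $D=\lceil K_0\delta^{-1/\beta}\rceil$ with a large constant $K_0$, and define
\[
\phi=(\w b_1-\w b_0)\one_{|\w b_1-\w b_0|\ge\delta/2},\quad
S^{\rm th}_t=\int_0^t\phi(X_u)\Big(dX_u-\frac{\w b_0+\w b_1}2(X_u)du\Big),\quad
\w g^{\,\rm th}=\one_{S^{\rm th}_T\ge0}.
\]

\begin{theo}\label{thm:upper}
There are $c_0,c_2>0$ such that the following holds.
\begin{itemize}
\item[(i)] For $N\ge1$, $1\le T\le e^{c_0N}$ and $\delta\ge0$,
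\[
\cE(N,T,\delta)\le C\big(\psi+e^{-cT}N^{-\beta/(2\beta+1)}\big).
\]
This bound is achieved by $\w g^{\,\rm th}$ if $s>1$ and $\eta>c_2(1+s)$, and by $\w g$ otherwise.
\item[(ii)] If \eqref{eq:LN} holds and $N\ge2$, then $\E\,\cL_\ff(\w g)\le C'\log^{3/2}(N)N^{-2\beta/(2\beta+1)}$, where $C'$ also depends on $T$ and $C_0$.
\item[(iii)] Suppose that the learning paths and the new path are observed only at the times $k\Delta_n$, where $\Delta_n=T/n$ and $\Delta_n^{\beta\wedge1}\le(NT)^{-2}$. Then (i) and (ii) remain true for the same rules, applied after joining the observations by independent Brownian bridges. The benchmark is still the Bayes rule for the whole path.
\end{itemize}
\end{theo}

For fixed $T$ and $\beta\ge1$, the step in (iii) is of order $N^{-2}$, as in \cite{ella-b}.

\subsection{Lower bound on the excess risk}

\begin{theo}\label{thm:lower}
There is $\delta_0>0$ such that, for all $N\ge1$, $T\ge1$ and $0\le\delta\le\delta_0$,
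\[
\cE(N,T,\delta)\ge c\big(\psi+e^{-CT}N^{-\beta/(2\beta+1)}\big).
\]
The bound $c\psi$ holds already on the subclass where $|b_1(x_0)-b_0(x_0)|\ge\delta$.
\end{theo}

If $T\ge C\log N$, then $e^{-cT}\le C/N_T\le C\psi$ by \eqref{eq:elementary}. The two bounds therefore match, and evaluating \eqref{eq:psi} in each regime gives the following.

\begin{coro}\label{cor:rate}
Let $C\log N\le T\le e^{c_0N}$ and $0\le\delta\le\delta_0$. With $r=(N\sqrt T)^{-\beta/(2\beta+1)}$ and $\rho=\delta^{1+1/(2\beta)}$,
\[
\cE(N,T,\delta)\asymp\psi\asymp
\begin{cases}
\min(1,T^{1/4}r)&\text{if }\rho\le T^{-1/4},\ \rho\le r,\\[2pt]
T^{1/4}r^2/\rho&\text{if }\rho\le T^{-1/4},\ \rho>r,\\[2pt]
T^{-1/2}\rho^{-2}&\text{if }\rho>T^{-1/4},\ \rho\le r,\\[2pt]
T^{-1/2}\rho^{-2}\big(r^2/\rho^2+1/N\big)&\text{if }\rho>T^{-1/4},\ \rho>r .
\end{cases}
\]
In particular, for fixed $\delta\in(0,\delta_0]$, with constants depending on $\delta$,
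\begin{equation}\label{eq:fixed}
\cE(N,T,\delta)\asymp\frac1{\sqrt T}\Big((N\sqrt T)^{-2\beta/(2\beta+1)}+\frac1N\Big).
\end{equation}
\end{coro}

In \eqref{eq:fixed} the estimation of the drifts dominates for $T\le N^{1/\beta}$, and that of the class probabilities dominates beyond. The order $\log N$ of the smallest admissible horizon is sharp on $\mathbf F(\delta)$: for $T\le c\log N$, the second term in Theorem~\ref{thm:lower} exceeds \eqref{eq:fixed} by a power of $N$. For $\delta=0$ the rate is $\min\{1,(T/N^{4\beta})^{1/(8\beta+4)}\}$. So without separation, longer paths make the worst case harder.

\section{Conclusion}\label{sec:conclusion}

We have found the minimax excess risk in model \eqref{eq:model} up to constants, for all small separations and all horizons between $C\log N$ and $e^{c_0N}$. Over this range the low-noise behaviour follows from the model, and the rate contains no logarithm.

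Several questions are left open. For $T$ below $C\log N$, the constants in the exponents of our two bounds differ, and under \eqref{eq:LN} a logarithmic factor remains in Theorem~\ref{thm:upper}(ii). Our rules use the value of $\beta$, and $\w g^{\,\rm th}$ also uses $\delta$. Finally, the proofs rely on long excursions outside $I$, so ergodic models would need another argument.

\section{Proofs}\label{sec:proofs}

Standard results of stochastic calculus are taken from \cite{ry}.

\subsection{Proof of Theorem~\ref{thm:estimation}}

Let $\mathsf L_i$ be the sum of the occupation densities of the learning paths of class $i$. Define
\[
\Omega_0=\{cN_T\le\mathsf L_i(y)\le CN_T\ \text{for all }y\in I,\ i\in\{0,1\}\}.
\]
By Lemma~\ref{lm:local}, the number of paths with label $i$ and $\inf_IL_T\ge c\sqrt T$ is binomial, with success probability bounded below. By the same lemma, the variables $L^*/\sqrt T$ of the $N$ paths have bounded exponential moments. Chernoff's bound gives $\P(\Omega_0^c)\le Ce^{-cN}$ for suitable constants.

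Put $M(f)=\sum_{j:Y_j=i}\int_0^Tf(X^j_t)dW^j_t$. On $\Omega_0$ the minimizer is unique, and
\begin{equation}\label{eq:normal}
\int(\w b_i-b_i)f\,\mathsf L_i=M(f),\qquad f\in\mathcal S_D .
\end{equation}
Let $J$ be a union of cells. Let $d$ be the dimension of the space of $f\in\mathcal S_D$ vanishing outside $J$, and let $M_J$ be the supremum of $M$ over the unit sphere of this space. For real $z$, the variable $\exp(zM(f)-\frac{z^2}2\int f^2\mathsf L_i)$ has mean one. Hence $\P(\Omega_0\cap\{M(f)>y\})\le e^{-cy^2/N_T}$ when $\|f\|=1$. A $1/2$-net of the sphere then gives
\[
\P(\Omega_0\cap\{M_J>2y\})\le5^de^{-cy^2/N_T}.
\]
Piecewise Taylor expansion provides $b^D\in\mathcal S_D$ with $\|b^D-b_i\|_\infty\le CD^{-\beta}$. Take $f=(\w b_i-b^D)\one_J$ in \eqref{eq:normal}. On $\Omega_0$ this yields $\|f\|\le C(|J|^{1/2}D^{-\beta}+M_J/N_T)$. So on $\Omega_0$, outside an event of probability $e^{-x}$,
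\[
\|f\|^2\le C\big(|J|D^{-2\beta}+(d+x)/N_T\big).
\]
The choice $J=I$ proves the first inequality. For the second, take for $J$ each of the $D$ cells, and use $\|f\|_\infty^2\le CD\|f\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:comparison}}

We may assume that $\zeta>0$, and we take $c_1\le1$. Put $\wt\gamma=\wt b_1-\wt b_0$, $\alpha=\wt\gamma-\gamma$ and $\bar\alpha=(\wt b_0+\wt b_1)/2-\bar b$. Then $\|\alpha\|,\|\bar\alpha\|\le\varepsilon$, and $\wt S_t-S_t=\wt\theta-\theta+\Xi_t$, where
\[
\Xi_t=\int_0^t\alpha(X_u)\big(dX_u-\bar b(X_u)du\big)-\int_0^t(\wt\gamma\bar\alpha)(X_u)\,du .
\]
On $\{g_{\wt\ff}\ne g^*\}$ we have
\begin{equation}\label{eq:disagree}
|2\Phi-1|\le|S_T|\le|\wt\theta-\theta|+|\Xi_T| .
\end{equation}

\paragraph{Contribution of $G_T^c$.} Under either $\P_{b_i}$,
\begin{equation}\label{eq:Xi}
|\Xi_T|\le\Big|\int_0^T\alpha(X_u)dW_u\Big|+C\varepsilon(1+\varepsilon)L^*,\qquad\int_0^T\alpha^2(X_u)du\le\varepsilon^2L^* .
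\end{equation}
Since $\varepsilon\le(\sqrt\kappa+\rho)\zeta\le C\zeta$, Lemma~\ref{lm:local} shows that the right side of \eqref{eq:disagree} has norm at most $C\sqrt T\zeta$ in $L^2(\P_X)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lm:average}, $G_T^c$ contributes at most $Ce^{-cT}\zeta$ to the excess risk.

\paragraph{Contribution of $G_T$.} Let $z=c_1/\zeta\ge1$. Since $z|\wt\theta-\theta|\le1$, \eqref{eq:disagree} implies
\[
\one_{g_{\wt\ff}\ne g^*}\le e^{1-z|S_T|}\big(e^{z\Xi_T}+e^{-z\Xi_T}\big).
\]
The function $f(y)=\sinh(|y+\theta|/2)e^{-z|y+\theta|}$ satisfies $\sup f\le1/z$ and $\|f\|_1=(z^2-1/4)^{-1}\le2/z^2$. By the change of measure in \eqref{eq:excess} and by Lemma~\ref{lm:average}, the contribution of $G_T$ is at most
\[
C\sum_\pm\cA_{\bar b}\big[e^{\pm z\Xi_t-V_t/8}f(\Lambda_t)\big]\le C\sum_\pm\cA_{\bar b\pm z\alpha}\Big[e^{-\int_0^t(U_+-U_-)(X_u)du}f(\Lambda_t)\Big].
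\]
The inequality follows from Girsanov's theorem, with
\[
U_+=\gamma^2/8,\qquad U_-=z^2\alpha^2/2+z|\wt\gamma\bar\alpha| .
\]
By Lemma~\ref{lm:shape}, $\lambda=\kappa+\|\gamma\|^2/8\ge c(\kappa+\rho^2)$. Therefore $\varepsilon\le z\varepsilon\le c_1(\sqrt\kappa+\rho)\le Cc_1\sqrt\lambda$, and
\[
\|U_-\|_1\le z^2\varepsilon^2/2+z\varepsilon(\|\gamma\|+\varepsilon)\le Cc_1\lambda .
\]
Moreover, $\|\bar b\pm z\alpha\|$ and $\|U_+\|_1$ are bounded by a constant $K$ independent of $c_1$. For $c_1$ small enough, Lemma~\ref{lm:density} applies. It bounds the contribution of $G_T$ by
\[
C\min\Big\{\frac\kappa{(\kappa+\rho^2)z},\ \frac\kappa{\rho\sqrt{\kappa+\rho^2}\,z^2}\Big\}\le C\min\Big\{\frac\zeta{(1+s)^2},\ \frac{\zeta^2}{s(1+s)}\Big\}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\varepsilon$ and $\zeta$ be the errors of the estimators that define $\w g$. Theorem~\ref{thm:estimation} and Hoeffding's inequality give, for $x\ge0$,
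\begin{equation}\label{eq:tails}
\P\big(\Omega_0\cap\{\sqrt T\varepsilon^2>C(\eta^2+x/N)\}\big)\le2e^{-x},\qquad\P\big((\w\theta-\theta)^2>Cx/N\big)\le2e^{-x}.
\end{equation}
In part (i), an extra term $C\sqrt Te^{-cN}$ is harmless. Indeed, for small $c_0$ it is at most $C/N_T\le C\psi$.

\paragraph{Part (i) when $\eta\le c_2(1+s)$.} Put $\bar\zeta^2=\eta^2/(1+s)^2+1/N$. By \eqref{eq:tails}, $\E[\zeta^2\one_{\Omega_0}]\le C\bar\zeta^2$. If $c_2\le1$ is small enough, the choice $x=cN$ also gives $\P(\zeta>c_1)\le Ce^{-cN}$. Theorem~\ref{thm:comparison} now yields
\[
\E\,\cL_\ff(\w g)\le C\min\Big\{\bar\zeta,\ \frac{\bar\zeta^2}{s(1+s)}\Big\}+Ce^{-cT}\bar\zeta+Ce^{-cN}.
\]
By \eqref{eq:elementary}, $\bar\zeta\le2\eta\le2T^{1/4}N^{-\beta/(2\beta+1)}$, so the second term has the required form. Note that $\eta_*=\eta$. If $s\le1$, the minimum is at most $C\eta^2/(s+\eta)\le C\psi$. If $s>1$, it is at most $\eta^2/s^4+1/(Ns^2)\le C\psi$.

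\paragraph{Part (i) when $\eta>c_2(1+s)$.} Now $\psi\ge c(1+s)^{-2}$, so there is nothing to prove if $s\le1$. Let $s>1$, that is, $\delta^{-1/\beta}<\delta^2\sqrt T$. Take $D=\lceil K_0\delta^{-1/\beta}\rceil$ with $K_0\ge1$. The second bound of Theorem~\ref{thm:estimation} is then at most
\[
C\delta^2\big(K_0^{-2\beta}+K_0(1+x)/N\big).
\]
Choose $K_0$ large and then $1+x=c'N$ with $c'$ small. Since $D\le C\sqrt T$, we get
\begin{equation}\label{eq:sup}
\max_i\|\w b_i-b_i\|_\infty\le\delta/16
\end{equation}
outside an event of probability $C\sqrt Te^{-cN}$. (If $c'N<1$, this probability bound is trivial.)

Fix a learning sample satisfying \eqref{eq:sup}. Then $\|\phi\|_\infty\le C$, and $\|\phi\|\ge c\rho$ by Lemma~\ref{lm:shape}. Also
\[
\phi\cdot\Big(b_1-\frac{\w b_0+\w b_1}2\Big)\ge\frac{\phi^2}2-\frac{\delta|\phi|}{16}\ge\frac{\phi^2}4 .
\]
Under $\P_{b_1}$ we thus have $S_t^{\rm th}\ge\int_0^t\phi(X_u)dW_u+\frac14\int_0^t\phi^2(X_u)du$. Apply Lemma~\ref{lm:average}, then Girsanov's theorem, then Lemma~\ref{lm:density} with $f=1$:
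\begin{align*}
\P_{b_1}(S_T^{\rm th}\le0)&\le Ce^{-cT}+C\cA_{b_1}\big[e^{-S_t^{\rm th}/4}\big]\\
&\le Ce^{-cT}+C\cA_{b_1-\phi/4}\Big[e^{-\frac1{32}\int_0^t\phi^2(X_u)du}\Big]\le Ce^{-cT}+\frac{C\kappa}{\kappa+\rho^2}\le\frac C{(1+s)^2}.
\end{align*}
The same argument bounds $\P_{b_0}(S_T^{\rm th}\ge0)$. So the risk of $\w g^{\,\rm th}$ itself is at most $C\psi$.

\paragraph{Part (ii).} Here constants may depend on $T$ and $C_0$. Fix a learning sample with $\varepsilon\le1$. By Lemma~\ref{lm:local}, $L^*\le C\sqrt{\log N}$ outside an event of $\P_X$-probability $C/N$. By \eqref{eq:Xi} and the exponential martingale inequality, $|\Xi_T|\le C\varepsilon\log^{3/4}N$ outside an event of probability $C/N$. Together with \eqref{eq:disagree} and \eqref{eq:LN}, this gives
\[
\cL_\ff(\w g)\le C\big(|\w\theta-\theta|+\varepsilon\log^{3/4}N\big)^2+C/N .
\]
For $\varepsilon>1$ this inequality is trivial. Integrate it over $\Omega_0$ using \eqref{eq:tails}, and add $\P(\Omega_0^c)$.

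\paragraph{Part (iii).} We compare with the Euler scheme, a standard device in the theory of asymptotic equivalence (see \cite{mn}). Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\mathsf K$ be the Markov kernel that keeps the grid values of a path and joins them by Brownian bridges. For $b\in\Sigma$, let $\P_b'$ be the law on $[0,T]$ of the process whose drift is frozen at $b(X_{k\Delta_n})$ on $[k\Delta_n,(k+1)\Delta_n)$. Given its grid values, this process consists of Brownian bridges, so $\P_b'\mathsf K=\P_b'$. Girsanov's theorem gives $\mathrm{KL}(\P_b,\P_b')\le CT\Delta_n^{\beta\wedge1}$. Hence
\[
\mathsf h(\P_b\mathsf K,\P_b)\le2\,\mathsf h(\P_b,\P_b')\le C\big(T\Delta_n^{\beta\wedge1}\big)^{1/2}\le C/N_T .
\]
Since $\P_b\mathsf K\ll\cW$, our rules are well defined on interpolated paths. Interpolating the new path changes the risk of any rule by at most $C/N_T$. The laws $P$ and $Q$ of the original and interpolated learning samples satisfy $\mathsf h^2(P,Q)\le CN/N_T^2\le C/N_T$. Finally, $\int F\,dQ\le2\int F\,dP+2\mathsf h^2(P,Q)$ whenever $0\le F\le1$, and we take for $F$ the excess risk given the sample. The new mean excess risk is thus at most twice the old one plus $C/N_T$. This last term is absorbed in both (i) and (ii).\qed

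\subsection{Proof of Theorem~\ref{thm:lower}}

We take $b_1=-b_0=\gamma/2$. Then $\P_{\bar b}=\cW$ and $\Lambda_T=M_T(\gamma)$, where $M_t(f)=\int_0^tf(X_u)dX_u$. By \eqref{eq:excess},
\begin{equation}\label{eq:excess-low}
\cL_\ff(g)\ge c\,\E_\cW\big[\one_{V_T\le1}\,|\Lambda_T+\theta|\,\one_{g\ne g^*}\big].
\end{equation}
We shall average this inequality over $\theta$. The average is a squared loss, as in the mixture representation of scoring rules \cite{schervish}, so no lower bound on the density of $\Lambda_T$ is needed.

\subsubsection{Construction of the set of hypotheses}

Fix a smooth $\varphi:\R\to[0,1]$ supported in $[-1,1]$, with $\varphi(0)=1$. Fix a small $w>0$ with $[x_0-3w,x_0+3w]\subset I$. A \emph{$\delta$-bump at $y$} is the function $\delta\varphi((\cdot-y)/(C\delta^{1/\beta}))$, or zero if $\delta=0$. Here $C$ is so large that a $\delta$-bump supported in $I$, or a sum of two such bumps, belongs to $\Sigma$. We take $\delta_0$ so small that $C\delta_0^{1/\beta}\le w$.

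Let $J\subset I$ be an interval of length $2w$ or $w/2$. Let $\gamma_0\in\Sigma$ vanish on $J$ and satisfy Assumption~\ref{ass:sep}. Divide $J$ into $D=\lceil24N_T^{1/(2\beta+1)}\rceil$ equal cells. Let $\varphi_k$ be $\varphi$ composed with the affine map from the $k$th cell onto $[-1,1]$. For $0<a\le c_3N_T^{-\beta/(2\beta+1)}$, define
\[
\gamma_\sigma=\gamma_0+a\sum_{k=1}^D\sigma_k\varphi_k,\qquad\sigma\in\{-1,1\}^D .
\]
If $c_3$ is small, then $(-\gamma_\sigma/2,\gamma_\sigma/2,\theta)\in\mathbf F(\delta)$ for $|\theta|\le\Theta$. We write $\cL_{\sigma,\theta}$ for the corresponding excess risk and $\Lambda^\sigma=M_T(\gamma_\sigma)$. Neither $\|\gamma_\sigma\|$ nor $V_t$ depends on $\sigma$.

The Varshamov--Gilbert lemma \cite[Lemma 2.9]{tsybakov} gives a set $\mathcal V$ of at least $2^{D/8}$ sign vectors with pairwise Hamming distances at least $D/8$. For distinct $\sigma,\sigma'\in\mathcal V$ we have $\|\gamma_\sigma-\gamma_{\sigma'}\|^2\asymp a^2w$, with constants depending only on $\varphi$.

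\subsubsection{General result on the lower bound}

Let $0<\theta_0\le\Theta$ and $d,\mathfrak p>0$. Suppose that, for all distinct $\sigma,\sigma'\in\mathcal V$,
\begin{equation}\label{eq:event}
\cW\big(V_T\le1,\ |\Lambda^\sigma|\le\theta_0,\ |\Lambda^{\sigma'}|\le\theta_0,\ |\Lambda^\sigma-\Lambda^{\sigma'}|\ge d\big)\ge\mathfrak p .
\end{equation}
We claim that
\begin{equation}\label{eq:reduction}
\cE(N,T,\delta)\ge c\,\mathfrak p\,d^2/\theta_0 .
\end{equation}

Consider data made of $N$ paths from each class and $N$ independent uniform variables. Their law $Q_\sigma$ does not involve $\theta$. For every $\theta$, the uniform variables generate labels with log-odds $\theta$. Selecting the $j$th path from class $Y_j$ then produces a learning sample with parameter $(\sigma,\theta)$. Let $g_\theta$ be the output of a given learning procedure on this sample. We condition on any additional randomness used by the procedure. Define the statistics
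\[
\bar\cL(\sigma)=\frac1{2\theta_0}\int_{-\theta_0}^{\theta_0}\cL_{\sigma,\theta}(g_\theta)\,d\theta,\qquad\sigma\in\mathcal V .
\]
The $Q_\sigma$-mean of $\bar\cL(\sigma)$ is at most the worst mean excess risk of the procedure.

If $-\theta$ lies strictly between $\Lambda^\sigma$ and $\Lambda^{\sigma'}$, then $g_\theta$ disagrees with one of the two Bayes rules. The integral of $\min(|\Lambda^\sigma+\theta|,|\Lambda^{\sigma'}+\theta|)$ over these $\theta$ equals $(\Lambda^\sigma-\Lambda^{\sigma'})^2/4$. So \eqref{eq:excess-low}, \eqref{eq:event} and Fubini's theorem give
\begin{equation}\label{eq:pair}
\bar\cL(\sigma)+\bar\cL(\sigma')\ge c\,\mathfrak p\,d^2/\theta_0\qquad\text{for distinct }\sigma,\sigma'\in\mathcal V .
\end{equation}
By Girsanov's theorem and Lemma~\ref{lm:local}, for $c_3$ small,
\[
\mathrm{KL}(Q_\sigma,Q_{\sigma'})\le CN_Ta^2\le Cc_3^2D\le\tfrac13\log|\mathcal V| .
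\]
Fano's inequality states that any estimator of $\sigma\in\mathcal V$ has average error probability at least $1-(\max\mathrm{KL}+\log2)/\log|\mathcal V|$. As $D\ge24$, this is at least $1/3$. Apply it to a minimizer of $\bar\cL$. Whenever this minimizer differs from the true $\sigma$, $\bar\cL(\sigma)$ is at least half of the right side of \eqref{eq:pair}. This proves \eqref{eq:reduction}.

\subsubsection{The first term of $\psi$}

Let $\gamma_0$ be the $\delta$-bump at $x_0$, let $J=[x_0+w,x_0+3w]$, and let $a=c_3\sqrt\kappa\,\eta_*$. Then $\gamma_\sigma(x_0)=\delta$ and
\[
\Gamma:=\|\gamma_\sigma\|\asymp\rho+a\asymp\sqrt\kappa\,(s+\eta_*).
\]
For $t\ge1$, the expected Brownian occupation density up to time $t$ is of order $\sqrt t$, uniformly on $I$. Hence $\E_\cW M_t(f)^2\asymp\sqrt t\|f\|^2$ for $f\in\mathcal B_I$. The Burkholder--Davis--Gundy inequality and Lemma~\ref{lm:local} give $\E_\cW M_t(f)^4\le Ct\|f\|^4$. By the Paley--Zygmund inequality there is a constant $\pi_0>0$ such that
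\begin{equation}\label{eq:PZ}
\cW\big(|M_t(f)|\ge ct^{1/4}\|f\|\big)\ge5\pi_0,\qquad t\ge1,\ f\in\mathcal B_I .
\end{equation}
Choose $t_1\ge1$ such that, for all $t\ge t_1$,
\[
\cW\big(\mathrm{dist}(X_t,I)\le\pi_0\sqrt t/2\big)\le(B-A+\pi_0\sqrt t)/\sqrt{2\pi t}\le\pi_0 .
\]
Set
\[
t_0=\min\{T,(c_4/\Gamma)^4\},\qquad\theta_0=K_1t_0^{1/4}\Gamma\le K_1c_4 .
\]
If $t_0\ge1$, Markov's inequality gives $\cW(|M_{t_0}(\gamma_\sigma)|>\theta_0)\le C/K_1^2$ and $\cW(V_{t_0}>1)\le Cc_4^2$. We choose $K_1$ large and then $c_4$ small, so that both bounds are at most $\pi_0$ and $K_1c_4\le\Theta/2$. We then choose $c_3$ and $\delta_0$ so small that $(c_4/\Gamma)^4\ge t_1$.

Apply \eqref{eq:PZ} to $f=\gamma_\sigma-\gamma_{\sigma'}$. With probability at least $2\pi_0$, the four inequalities in \eqref{eq:event} hold at time $t_0$, with $d=ct_0^{1/4}a$. Suppose that $t_0<T$. Then $t_0\ge t_1$, so with probability at least $\pi_0$ they hold together with $\mathrm{dist}(X_{t_0},I)>\pi_0\sqrt{t_0}/2$. By the Markov property and the reflection principle, the path then avoids $I$ on $[t_0,T]$ with conditional probability at least $c\sqrt{t_0/T}$. In that case all the integrals remain constant after $t_0$.

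In both cases \eqref{eq:event} holds with $\mathfrak p=c\sqrt{t_0/T}$. Since $t_0^{1/4}\asymp1/(\sqrt\kappa+\Gamma)\asymp T^{1/4}/(1+s)$, we have
\[
\mathfrak p\asymp\frac1{(1+s)^2},\qquad d\asymp\frac{\eta_*}{1+s},\qquad\theta_0\asymp\frac{s+\eta_*}{1+s}.
\]
Now \eqref{eq:reduction} gives $\cE(N,T,\delta)\ge c\,\eta_*^2/\{(s+\eta_*)(1+s)^3\}$.

\subsubsection{The second term of $\psi$}

Keep the same construction and fix $\sigma\in\mathcal V$. Let $\iota=\min(1,\Theta/2)/\sqrt N$ and $\theta\in[-\Theta,\Theta-\iota]$. The laws of the learning sample under $\theta$ and $\theta+\iota$ differ only through the labels. Their Kullback--Leibler divergence is at most $N\iota^2/8$, so their total variation distance is at most $1/4$. By \eqref{eq:excess-low}, every classifier $g$ satisfies
\[
\cL_{\sigma,\theta}(g)+\cL_{\sigma,\theta+\iota}(g)\ge c\,\E_\cW\big[\one_{V_T\le1}\min(-\Lambda^\sigma-\theta,\ \Lambda^\sigma+\theta+\iota)_+\big].
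\]
Integrating against the minimum of the two sample laws shows that $\cE(N,T,\delta)$ is at least $3/8$ of the right side. Now average over $\theta\in[-\Theta,\Theta-\iota]$. If $|\Lambda^\sigma|\le\Theta/2$, the positive part integrates to $\iota^2/4$. Since $\theta_0\le\Theta/2$, \eqref{eq:event} gives
\[
\cE(N,T,\delta)\ge c\,\iota^2\mathfrak p\ge\frac c{N(1+s)^2}.
\]

\subsubsection{The exponential term}

Let $\gamma_0$ be the sum of the $\delta$-bumps at $x_0\pm2w$. Let $J=[x_0-w/4,x_0+w/4]$ and $a=c_3N_T^{-\beta/(2\beta+1)}$, with $c_3\le\min(1,\Theta)$. Let $\tau$ be the exit time from $(x_0-w/2,x_0+w/2)$. Under $\cW$, the expected occupation density up to $\tau$ is $w/2-|x-x_0|$, which is at least $w/4$ on $J$. Also $\E_\cW\tau=w^2/4$ and $\E_\cW\tau^2\le w^4$.

For $f=\gamma_\sigma-\gamma_{\sigma'}$ with distinct $\sigma,\sigma'\in\mathcal V$, it follows that $\E_\cW M_\tau(f)^2\ge ca^2w^2$ and $\E_\cW M_\tau(f)^4\le Ca^4w^4$, with constants depending only on $\varphi$. Hence $\cW(|M_\tau(f)|\ge caw)\ge4\pi_1$ for some $\pi_1>0$ independent of $w$. We may therefore assume that $w$ was chosen with $w^2/4\le\pi_1$. Each of the events
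\[
\{\tau>1\},\qquad\{|M_\tau(\gamma_\sigma)|>a\},\qquad\{|M_\tau(\gamma_{\sigma'})|>a\}
\]
has probability at most $w^2/4\le\pi_1$. On $\{\tau\le1\}$ we have $V_\tau\le a^2\le1$.

After $\tau$, the path stays within $w/4$ of $X_\tau$ for a time $T$ with conditional probability at least $ce^{-CT}$. All the $\gamma_\sigma$ vanish in that region. So \eqref{eq:event} holds with $\theta_0=a$, $d=ca$ and $\mathfrak p=ce^{-CT}$. Since $a\ge c_3T^{-1/4}N^{-\beta/(2\beta+1)}$, \eqref{eq:reduction} gives $\cE(N,T,\delta)\ge ce^{-CT}N^{-\beta/(2\beta+1)}$.\qed

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lm:shape}}

For $\beta\le1$ the inequality is the H\"older condition. Let $\beta>1$ and $x\ge x_0$. The Taylor polynomial of $\gamma$ at $x$, of degree $\ell$, is bounded by $CM_0$ on $[x,x+M_0^{1/\beta}]$. By equivalence of norms on polynomials of degree at most $\ell$, we get $|\gamma'(x)|\le CM_0^{1-1/\beta}$, which gives the inequality. The last assertions follow by applying it to the right of a point where $|\gamma|=M_0\ge\delta$.\qed

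\subsection*{Proof of Lemma~\ref{lm:local}}

The scale function $\mathsf s(x)=\int_{x_0}^x\exp(-2\int_{x_0}^yb)\,dy$ satisfies $\mathsf s'\asymp1$ on $\R$. By the Dambis--Dubins--Schwarz theorem, $\mathsf s(X)$ is a time-changed Brownian motion, and its clock at time $T$ has a value $T'\in[cT,CT]$. If $l_t^y$ is the local time of this Brownian motion, then $L_T(x)=l_{T'}^{\mathsf s(x)}/\mathsf s'(x)$. Therefore
\[
L^*\le C\sup_yl^y_{CT},\qquad\inf_IL_T\ge c\inf_{|y|\le C}l^y_{cT}.
\]
The first claim follows from Brownian scaling and the tail bound $\P(\sup_yl_1^y>u)\le Ce^{-cu^2}$ \cite{kesten,csaki}. By scaling and since $T\ge1$, the last infimum is stochastically larger than $\sqrt T\inf_{|y|\le C}l_c^y$. This variable is positive with positive probability, because Brownian local time is continuous and is positive in the interior of the range of the path.\qed

\subsection*{Proof of Lemma~\ref{lm:average}}

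Cut the path into alternating \emph{visits} and \emph{outings}. The first visit starts at time $0$. A visit ends when the path hits $\{A-1,B+1\}$. An outing then starts, and it ends at the next return to $I$.

During an outing the path is a Brownian motion travelling a distance one. The law of the duration does not depend on the side, and the end point is determined by the preceding visit. By the strong Markov property, the durations of the outings are therefore i.i.d.\ and independent of the $\sigma$-field $\mathcal H$ generated by the visits, each shifted to start at time zero. The total duration $\tau_k$ of the first $k$ outings is distributed as the Brownian hitting time of the level $k$. Its density $f_k$ and the probability $a_k(t)=\P(\tau_{k-1}\le t<\tau_k)$ are
\[
f_k(t)=\frac k{\sqrt{2\pi t^3}}e^{-k^2/(2t)},\qquad a_k(t)=\sqrt{\frac2{\pi t}}\int_{k-1}^ke^{-y^2/(2t)}dy .
\]
Both $t^{3/2}f_k(t)$ and $t^{3/2}a_k(t)$ are nondecreasing in $t$.

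Let $u_k$ be the total duration of the first $k$ visits, and let $\mathsf C_t$ be the time spent in visits before $t$. Define $G_T=\{\mathsf C_T\le T/2\}$. An $I$-local process is constant during outings, so $F_t=F^\circ_{\mathsf C_t}$ for an $\mathcal H$-measurable process $F^\circ$. If $t\ge T$ and $\mathsf C_t\le T/2$, then $H\le t$. Splitting according to the outing or visit that contains $t$, we find, for $t\ge T$,
\[
\E_b[F_t\one_{\mathsf C_t\le T/2}\mid\mathcal H]=\sum_{k\ge1}\Big(F^\circ_{u_k}\one_{u_k\le T/2}\,a_k(t-u_k)+\int_{u_k}^{u_{k+1}}F^\circ_u\one_{u\le T/2}\,f_k(t-u)\,du\Big).
\]
For $t\in[T,2T]$ and $0\le u\le T/2$ we have $1\le(t-u)/(T-u)\le3$. The monotonicity above thus gives
\[
\E_b[F_T\one_{G_T}]\le3^{3/2}\,\E_b[F_t\one_{H\le t}].
\]
Averaging over $t\in[T,2T]$ proves the second claim of the lemma.

For the first claim, note that $G_T^c\subset\{u_k>T/2\}\cup\{\tau_k\le T\}$ for every $k$. The drift is bounded, so from any point of $(A-1,B+1)$ the path leaves this interval within one unit of time with probability at least $c$. The duration of each visit thus has a uniform exponential tail given the past, and $\E_be^{c'u_k}\le2^k$ for a small $c'>0$. Hence
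\[
\P_b(G_T^c)\le2^ke^{-c'T/2}+2e^{-k^2/(2T)}.
\]
It remains to take for $k$ the integer part of $c'T/4$.\qed

\subsection*{Proof of Lemma~\ref{lm:density}}

Constants may depend on $K$, and we take $c_K\le1$. Let $B'=B+1$. We have $\one_{H\le t}\le\one_{H_+\le t}+\one_{H_-\le t}$, where $H_+$ and $H_-$ are the hitting times of $B'$ and $A-1$. Reflection of the state space preserves the form of the hypotheses, so it suffices to treat $H_+$. For $\xi\in\R$, put
\[
Z_t=\exp\Big(\ii\xi\Lambda_t-\int_0^t\big(U(X_u)+\tfrac{\kappa^2}2\big)du\Big).
\]
The modulus $|Z_t|$ does not depend on $\xi$. Since $\kappa^2/2=1/(2T)$, the quantity to be bounded is $\int f\,d\nu$, where
\[
\nu(\cdot)=\frac{\kappa^2}2\,\E_b\int_{H_+}^\infty|Z_t|\one_{\Lambda_t\in\,\cdot}\,dt .
\]
We will show that $\nu$ is finite and that its Fourier transform satisfies
\begin{equation}\label{eq:fourier}
|\w\nu(\xi)|\le\frac{C\kappa}{\lambda+\xi^2\rho^2},\qquad\xi\in\R .
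\end{equation}
The lemma follows. Indeed, $\nu$ then has mass at most $C\kappa/\lambda$. If $\rho>0$, Fourier inversion shows that it has a density bounded by $C\kappa/(\rho\sqrt\lambda)$.

Consider functions $v$ with a locally Lipschitz derivative. By It\^o's formula, the drift of $Z_tv(X_t)$ under $\P_b$ is $Z_t\mathcal D_\xi v(X_t)$, where
\[
\mathcal D_\xi v=\tfrac12v''+(b+\ii\xi\gamma)v'+\big(\ii\xi\gamma(b-\bar b)-\tfrac12\xi^2\gamma^2-U-\tfrac12\kappa^2\big)v .
\]
Let $v=v_\xi$ be the solution of $\mathcal D_\xi v=0$ a.e.\ that equals $e^{\kappa(x-A)}$ for $x\le A$.

\paragraph{Step 1: the solution for $\xi=0$.} With $m_b(x)=\exp(2\int_A^xb)\asymp1$, we have
\[
m_b(x)v_0'(x)=\kappa+\int_A^xm_b\,(2U+\kappa^2)\,v_0,\qquad v_0(A)=1 .
\]
Since $\|U\|_1\le C$, Gronwall's lemma bounds $|v_0|$ and $|v_0'|$ on $[A,B']$ by a constant independent of $c_K$. Up to the first zero of $v_0$, we have $v_0'\ge-C\|U_-\|_1\ge-Cc_K$. For $c_K$ small, it follows that $v_0\ge1/2$ on $[A,B']$. Then $m_b(B')v_0'(B')\ge\kappa+c\|U_+\|_1-C\|U_-\|_1$. Decreasing $c_K$ if necessary, we obtain
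\begin{equation}\label{eq:v0}
v_0\asymp1\ \text{ and }\ |v_0'|\le C\ \text{ on }[A,B'],\qquad v_0'(B')\ge c\lambda,\qquad\int_{-\infty}^{B'}v_0\le C/\kappa .
\end{equation}

\paragraph{Step 2: modulus and phase.} Up to the first zero of $v$, write $v'/v=q+\ii\mu$ with $q,\mu$ real, and put $\omega=\mu+\xi\gamma$. The real and imaginary parts of $2\mathcal D_\xi v/v=0$ are
\begin{equation}\label{eq:riccati}
q'+q^2+2bq=2U+\kappa^2+\omega^2,\qquad\mu'+2\bar b\mu=-2(q+b-\bar b)\,\omega .
\end{equation}
The function $q_0=v_0'/v_0$ satisfies the first equation with $\omega=0$. On $(-\infty,B']$, define
\[
Q=|v|/v_0,\qquad m=m_bv_0^2,\qquad P=mQ' .
\]
Then $Q'/Q=q-q_0$, and subtracting the equations for $q$ and $q_0$ gives
\begin{equation}\label{eq:convex}
P'=m\,\omega^2Q,\qquad Q=1\ \text{ and }\ P=0\ \text{ on }(-\infty,A].
\end{equation}
So $P\ge0$, and both $P$ and $Q$ are nondecreasing. In particular $|v|\ge v_0$, so $v$ has no zero on $(-\infty,B']$, and these identities hold on that whole interval. By \eqref{eq:v0}, $m\asymp1$ on $[A,B']$, and
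\begin{equation}\label{eq:denominator}
\Big|\frac{v'(B')}{v(B')}+\kappa\Big|\ge q(B')\ge c\lambda+\frac{Q'(B')}{Q(B')}>0 .
\end{equation}

\paragraph{Step 3: a formula for $\w\nu$.} Take the solution of $\mathcal D_\xi u=-\kappa^2/2$ that equals $1$ on $(-\infty,A]$. By \eqref{eq:denominator}, we can add to it a multiple of $v$ so that $u'(B')=\kappa(1-u(B'))$. The resulting solution $u=u_\xi$ is bounded, because $u-1$ is a multiple of $e^{-\kappa x}$ on $[B',\infty)$. With $\mathfrak m(x)=\exp(2\int_A^x(b+\ii\xi\gamma))$, the Wronskian identity reads
\begin{equation}\label{eq:wronskian}
\mathfrak m(x)\,(u'v-uv')(x)=-\kappa^2\int_{-\infty}^x\mathfrak m\,v .
\end{equation}
At $x=B'$ it gives
\[
u(B')=\Big(\kappa+\frac{\kappa^2}{\mathfrak m(B')v(B')}\int_{-\infty}^{B'}\mathfrak m\,v\Big)\Big/\Big(\frac{v'(B')}{v(B')}+\kappa\Big).
\]
We have $|\mathfrak m|\asymp1$ and $|v|\le Q(B')v_0$ on $(-\infty,B']$. By \eqref{eq:v0}, the numerator has modulus at most $C\kappa$.

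For $\xi=0$ the formula shows that $u_0(B')>0$, so $u_0>0$ on $[B',\infty)$. By \eqref{eq:wronskian}, $u_0/v_0$ is decreasing on $(-\infty,B']$. Hence $u_0>0$ everywhere.

From any starting point $x$, the process $Z_tu(X_t)+\frac{\kappa^2}2\int_0^tZ_{t'}dt'$ is a martingale, since it is a local martingale that is bounded on bounded time intervals. The case $\xi=0$ shows that $\int_0^\infty|Z_t|dt$ is integrable. Thus $\nu$ is finite, and $\E|Z_t|\to0$ along a sequence $t\to\infty$. Passing to the limit along this sequence shows that $u(x)$ is the expectation of $\frac{\kappa^2}2\int_0^\infty Z_tdt$.

In the same way, $Z_{t\wedge H_+}v(X_{t\wedge H_+})$ is a martingale, and $H_+<\infty$ a.s.\ by recurrence. The case $\xi=0$ shows that $|Z_{H_+}|$ is integrable. Since $v$ is bounded on $(-\infty,B']$, the same limit gives $\E_bZ_{H_+}=v(x_0)/v(B')$. By the strong Markov property, $\w\nu(\xi)=u(B')v(x_0)/v(B')$. With \eqref{eq:v0} and \eqref{eq:denominator}, we get
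\[
|\w\nu(\xi)|\le\frac{C\kappa\,Q(x_0)}{\lambda Q(B')+Q'(B')}\le\frac{C\kappa}{\lambda+P(B')/Q(x_0)} .
\]
To obtain \eqref{eq:fourier}, it remains to prove that, for $\delta>0$,
\begin{equation}\label{eq:growth}
P(B')\ge c\,\xi^2\rho^2\,Q(x_0).
\end{equation}

\paragraph{Step 4: a variation of $\gamma$ forces $P$ to grow.} Let $\bar m(x)=\exp(2\int_A^x\bar b)$, which is Lipschitz and of order one. Put $\chi=\bar m\gamma$ and $M=\max_{x\ge x_0}|\chi(x)|$, so that $c\delta\le M\le C$. By Lemma~\ref{lm:shape}, we can choose $h=cM^{1/\beta}\le1$ such that
\begin{equation}\label{eq:modulus}
|\chi(x)-\chi(x')|\le M/8\qquad\text{if }x,x'\ge x_0\text{ and }|x-x'|\le3h .
\end{equation}
Set $\Pi=\min(\xi^2M^2h,\,|\xi|M)$. Let $J=[y,y+h]$ and $J'=[y'-h,y']$ be subintervals of $[x_0,B']$, with $J$ to the left of $J'$. Suppose that $|\chi(x)-\chi(x')|\ge M/4$ for all $x\in J$ and $x'\in J'$. We claim that
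\begin{equation}\label{eq:gain}
P(y')\ge c\,\Pi\,Q(y).
\end{equation}

Put $p=P(y')/Q(y)$. From \eqref{eq:convex} and the monotonicity of $P$ and $Q$,
\[
\int_y^{y'}\omega^2Q\le CP(y'),\qquad\int_y^{y'}\omega^2\le Cp,\qquad\int_y^{y'}\frac{(Q')^2}{Q^3}\le CP(y')\int_y^{y'}\frac{Q'}{Q^3}\le\frac{CP(y')}{Q(y)^2}.
\]
Now $q+b-\bar b=Q'/Q+(q_0+b-\bar b)$, and the last bracket is bounded in $L^2([A,B'])$. The Cauchy--Schwarz inequality therefore gives
\[
\int_y^{y'}|q+b-\bar b|\,|\omega|\le C(p+\sqrt p).
\]
There are also points $x\in J$ and $x'\in J'$ at which $\omega^2\le Cp/h$. Since $\xi\chi=\bar m\omega-\bar m\mu$, the second equation in \eqref{eq:riccati} yields
\[
\xi\big(\chi(x')-\chi(x)\big)=(\bar m\omega)(x')-(\bar m\omega)(x)+2\int_x^{x'}\bar m\,(q+b-\bar b)\,\omega .
\]
Hence $|\xi|M\le C(\sqrt{p/h}+p)$. This implies $p\ge c\Pi$, which is \eqref{eq:gain}.

\paragraph{Step 5: conclusion.} We apply \eqref{eq:gain} twice. Choose $x_1\ge x_0$ with $|\chi(x_1)|=M$. Since $\chi(B)=0$, there is $x_2\in(x_1,B)$ with $|\chi(x_2)|=M/2$. By \eqref{eq:modulus},
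\[
|\chi|\ge\tfrac78M\ \text{ on }[x_1,x_1+h],\qquad\tfrac38M\le|\chi|\le\tfrac58M\ \text{ on }[x_2,x_2+3h].
\]
In particular $x_1+h<x_2$ and $x_2+3h<B$. The intervals $[x_1,x_1+h]$ and $[x_2,x_2+h]$ give $P(x_2+h)\ge c\Pi Q(x_0)$. Therefore
\[
Q(x_2+2h)\ge Q(x_0)+chP(x_2+h)\ge c(1+h\Pi)\,Q(x_0).
\]
As $\chi=0$ on $[B,B']$, we can next use the intervals $[x_2+2h,x_2+3h]$ and $[B'-h,B']$. They give
\[
P(B')\ge c\,\Pi(1+h\Pi)\,Q(x_0).
\]
One of $\Pi$ and $h\Pi^2$ equals $\xi^2M^2h$, and $M^2h\ge c\rho^2$. This proves \eqref{eq:growth}.\qed

\subsection*{Proof of Proposition~\ref{prop:margin}}

The Bayes risk is at most $\E_{\bar b}\,e^{-V_T/8}$. Moreover $d\P_X/d\P_{\bar b}\le\cosh(S_T/2)e^{-V_T/8}$, and $|\Phi-1/2|\le t\le1/4$ implies $|S_T|\le Ct$. Apply Lemma~\ref{lm:average}, and then Lemma~\ref{lm:density} with $b=\bar b$, $U_+=\gamma^2/8$ and $U_-=0$. Take $f=1$ for the first claim and $f(y)=\one_{|y+\theta|\le Ct}$ for the second. Both follow, since $\lambda\ge c(\kappa+\rho^2)$ by Lemma~\ref{lm:shape} and $e^{-cT}\le C(1+s)^{-2}$ by \eqref{eq:elementary}.\qed

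\end{document}
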